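# The Effective Sample Size of Block-missing Multi-modality Data in Sparse Linear Prediction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When whole modalities are missing for many subjects, how many complete subjects is the sample worth? The usual answer for sparse linear prediction counts the subjects on whom two modalities are observed together. We show that these counts do not determine the attainable accuracy, and we find a quantity that does. To each predictor we attach the variance $v_j$ of a generalized least squares estimate of the mean residual. The minimax excess prediction risk near a given $s$-sparse coefficient vector is, up to constants, an explicit function of $v_1,\dots,v_p$. The constants do not depend on the missing pattern, the number of modalities or the signal-to-noise ratio. We assume data missing completely at random, a well-conditioned design, bounded fourth moments in all directions, and at least two predictors in each active modality. We also require that no subject carry more than a fraction $1/\{s\log(ep/s)\}$ of the information. Given bounds on the sparsity, noise, moments and signal norm, a one-pass polynomial-time estimator attains the rate up to a stretched-exponential remainder. For nearly isotropic Gaussian designs with large modalities, we also find the exact asymptotic constant.

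**KEYWORDS:** Block-missing; Effective sample size; Heavy tails; Local minimax risk; Sparse regression.

## 1. Introduction

Studies that combine imaging, genomic and clinical measurements seldom collect every modality on every subject. The sample splits into cohorts with different sets of modalities, and complete cases may be rare or absent. To analyze or plan such a study, one needs to know how much each cohort contributes to the prediction of a response.

Yu, Li, Shen and Liu (2020) introduced DISCOM, which estimates each covariance from all subjects on whom it can be computed and then solves a Lasso-type problem. Let $n_*$ be the smallest number of subjects sharing two modalities. They proved a squared error bound of order $\|\beta^0\|_1^2\,s\log p/n_*$ when $s^2\log p=o(n_*)$, and they interpreted $n_*$ as the number of samples effectively used. They noted the difficulty of reaching the condition $s\log p=o(n_*)$, and they gave no lower bound that depends on the pattern.

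For independently missing entries, Loh and Wainwright (2012) obtained upper bounds, and Wang et al. (2019) showed that an unknown design covariance worsens the rate. The closest work to ours is Risebrow and Berrett (2026). For well-specified models with sub-Gaussian designs, they proved matching bounds when the number of modalities is fixed or all pairwise counts are comparable. They also found the sharp dependence on the noise level in low dimensions when the covariance is known or very well estimated. Their other matching bounds assume that the signal is at most of the order of the noise.

In this article, we determine the rate separately for each pattern, coefficient vector and noise level, with the covariance unknown. There are three main results.

1. We give an upper bound for every pattern in which all pairs overlap. It needs a well-conditioned design and directional fourth moments, but no linear model. One consequence is consistency under $s\log(ep/s)=o(n_*)$ for bounded signal and noise, with any number of modalities.
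2. We prove a matching local lower bound. It needs at least two predictors in each active modality, and a leverage condition that reduces to $n\ge s\log(ep/s)$ for complete data.
3. For nearly isotropic Gaussian designs with large modalities, we show that the local minimax risk is asymptotic to $2\sigma^2s\log(p/s)/n_{\rm eff}$ for an explicit $n_{\rm eff}$. This is the complete-data risk of Su and Candès (2016) with $n_{\rm eff}$ subjects.

Two studies can have identical pairwise counts and no complete cases, while their minimax risks differ by an arbitrarily large factor.

Several ingredients come from earlier work. Our information matrix is the classical one for a normal mean with missing entries (Little and Rubin 2019), and it also appears in multilevel Monte Carlo (Schaden and Ullmann 2020). Improving estimating equations with incomplete cases goes back to Robins, Rotnitzky and Zhao (1994). The algorithm combines relaxed hard thresholding (Jain, Tewari and Kar 2014), robust gradients on fresh samples (Liu, Li and Caramanis 2019), and the influence function of Catoni (2012). Perturbing the covariance together with the coefficients in a lower bound follows Wang et al. (2019) and Risebrow and Berrett (2026).

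Section 2 defines the effective sample size and the estimator. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Motivation and Methodology

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\preceq$ for the positive semidefinite order. For $v\in[0,\infty)^p$ with sorted entries $v_{(1)}\ge\dots\ge v_{(p)}$ and an integer $1\le s\le p$, define

$$\Psi_s(v)=\sum_{k\le s}v_{(k)}+s\max_{k>s}v_{(k)}\log(k/s),$$

where an empty maximum is zero. The function $\Psi_s$ is monotone and homogeneous. Adding $c\ge0$ to every entry increases it by at most $cs\log(ep/s)$.

### 2.1. Motivation

Let $z_i=(x_i^T,y_i)^T$, $i\le n$, be iid copies of $z=(x^T,y)^T\in\mathbb R^{p+1}$, and let $\Sigma=E(xx^T)$. The optimal linear predictor has coefficients $\beta^0=\Sigma^{-1}E(xy)$ and residual $\varepsilon=y-x^T\beta^0$. The excess prediction risk of $\beta$ is $(\beta-\beta^0)^T\Sigma(\beta-\beta^0)$.

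For subject $i$ we observe the coordinates in a fixed set $O_i\subseteq\{1,\dots,p+1\}$. This covers data missing completely at random, conditionally on the pattern. The predictors are partitioned into modalities, and each $O_i$ contains all or none of a modality. A subject is *labeled* if $y_i$ is observed. A *cohort* consists of all subjects with the same $O_i$.

Let $S_j=\{i:j\in O_i\}$ and $n_{jt}=|S_j\cap S_t|$. We assume $n_*=\min_{j\le p,\,t\le p+1}n_{jt}\ge1$. Sums over $t$ below run over predictors only.

Given a trial vector $\beta$, put $\theta=(-\beta^T,1)^T$. To improve $\beta$ we need the covariances $g_j=E(x_j\,\theta^Tz)$ between the predictors and the residual. Possibly no subject reveals the whole residual. However, if

$$\theta=\sum_{i\in S_j}q_i,\qquad \operatorname{supp}(q_i)\subseteq O_i, \tag{1}$$

then $\sum_{i\in S_j}x_{ij}\,q_i^Tz_i$ is observable and unbiased for $g_j$.

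Pairwise covariances correspond to $q_{it}=\theta_t/n_{jt}$. This split uses all subjects but loses the cancellation between $y$ and $x^T\beta$. Complete-case analysis keeps the cancellation but discards subjects. We use the best split.

### 2.2. The Effective Sample Size

For $\sigma>0$, define the working covariance

$$G=G(\beta,\sigma)=\begin{pmatrix}I_p&\beta\\ \beta^T&\|\beta\|^2+\sigma^2\end{pmatrix}.$$

For $q=(u^T,w)^T$ we have $q^TGq=\|u+w\beta\|^2+\sigma^2w^2$. Let $\Omega_i$ be the inverse of $G_{O_iO_i}$, padded with zeros, and set

$$\mathcal I_j=\sum_{i\in S_j}\Omega_i,\qquad v_j=\theta^T\mathcal I_j^{-1}\theta,\qquad q_{ij}=\Omega_i\mathcal I_j^{-1}\theta,\qquad n_{\rm eff}=\frac{\sigma^2}{\max_jv_j}. \tag{2}$$

Under covariance $G$, $v_j$ is the variance of the generalized least squares estimate of $E(y-x^T\beta)$ from the subjects who have predictor $j$.

Let $n_0$ be the largest number such that

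$$n_0\,\Omega_i\preceq\mathcal I_j\quad\text{for all }j\le p\text{ and }i\in S_j.$$

Thus $1/n_0$ is the largest leverage of a single subject. For complete data, $v_j=\sigma^2/n$ and $n_0=n_{\rm eff}=n$. Finally, put $\sigma_i^2=\sigma^2+\sum_{t\notin O_i}\beta_t^2$.

**Proposition 1.**

(a) *The vectors $q_{ij}$ minimize $\sum_iq_i^TGq_i$ subject to (1), and the minimum is $v_j$. Moreover,*

$$v_j=\min_w\Big\{\sum_iw_i^2\sigma_i^2+\sum_t\frac{\beta_t^2}{n_{jt}}\Big(\sum_{i:\,t\notin O_i}w_i\Big)^2\Big\}, \tag{3}$$

*where $w$ ranges over real weights on the labeled subjects of $S_j$ with $\sum_iw_i=1$.*

(b) *If $\|\beta\|\le\sigma$, then $v_j$ is within a factor 3 of $\sigma^2/n_{j,p+1}+\sum_t\beta_t^2/n_{jt}$.*

(c) *Suppose there are $N$ cohorts, and let $n(i)$ be the size of the cohort of subject $i$. Then*

$$v_j\le\min_{\text{labeled }i\in S_j}\Big\{\frac{\sigma_i^2}{n(i)}+\sum_{t\notin O_i}\frac{\beta_t^2}{n_{jt}}\Big\}\le12N^2v_j .$$

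(d) *We have $\min(n_*,n_{\rm eff})/4\le n_0\le n_*$, and $n_0$ is at least the size of the smallest cohort.*

Formula (3) separates two costs. The first is the noise in a residual whose missing terms are omitted. The second is the cost of estimating the bias that this omission causes.

### 2.3. Estimate of $\beta^0$

The inputs are:

- the sparsity $s$ and the constants $L,m,\sigma$ of conditions (A1) and (A2) below;
- a starting vector $\beta^{\rm in}$ and a positive bound $B\ge\|\beta^{\rm in}-\beta^0\|$;
- a small constant $\gamma>0$ and the fraction $\kappa\in(0,1]$ of the sample to be used.

The defaults are $\beta^{\rm in}=0$ and $\kappa=1$. Put $\eta=m/(4L^2)$, $s'=s+\lceil s/\eta^2\rceil$ and $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$.

Give the subjects independent uniform arrival times $U_i\in(0,1]$. Start with $\beta=\beta^{\rm in}$, $\rho=B$ and time $u=0$, and repeat the following steps.

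**Step 1.** For $\pi>0$ let $F=\{i:u<U_i\le u+\pi\}$. Compute $\hat v_j$ and $\hat q_{ij}$ from (2), using only the subjects in $F$ and the matrix $G(\beta,\sigma+\rho)$. Choose the smallest $\pi\le\kappa-u$ for which all the information matrices are invertible and

$$\Psi_s(\hat v)\le\gamma\pi\rho^2. \tag{4}$$

If there is none, stop and return $\hat\beta=\beta$ and $\hat\rho=\rho$.

**Step 2.** If $\hat v_j$ has rank $k$ in decreasing order, with ties broken by index, put $\ell_j=1+2\log\max(1,k/s)$ and $\lambda_j=L^{-2}(\ell_j/\hat v_j)^{1/2}$. Compute

$$\hat g_j=\lambda_j^{-1}\sum_{i\in F\cap S_j}\psi\big(\lambda_jx_{ij}\,\hat q_{ij}^Tz_i\big).$$

**Step 3.** Replace $\beta$ by $\beta+L^{-2}\hat g$, keeping only the $s'$ entries of largest magnitude. Replace $\rho$ by $(1-\eta)\rho$ and $u$ by $u+\pi$.

The measurements of each subject enter at most one round. There are at most $n$ rounds, each with polynomially many arithmetic operations.

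## 3. Theoretical Study

In this section $\beta^*$ is a fixed reference vector. The quantities $v$, $n_0$ and $n_{\rm eff}$ are evaluated at $(\beta^*,\sigma)$, and

$$\Psi=\Psi_s(v),\qquad D=\frac{n_0}{s\log(ep/s)}.$$

### 3.1. Upper Bound in the Heavy-Tailed Case

We use the following conditions.

**(A1)** $E(u^Tx)^4\le L^4\|u\|^4$ for all $u\in\mathbb R^p$, and $\lambda_{\min}(\Sigma)\ge m>0$.

**(A2)** $E\varepsilon^4\le L^4\sigma^4$.

The residual may depend on $x$ in any way. Under (A1), the excess prediction risk lies between $m$ and $L^2$ times the squared estimation error.

**Theorem 1.** *Assume (A1), (A2), $\|\beta^0\|_0\le s$ and $\|\beta^{\rm in}-\beta^0\|\le B$. For $\alpha\in(0,1)$ there is $\gamma=\gamma(L,m,\alpha)$ such that, for each fixed $\beta^*\in\mathbb R^p$, with probability at least $1-\alpha$,*

$$\|\hat\beta-\beta^0\|^2\le\hat\rho^2\le C\Big\{\Psi+\frac{\|\beta^0-\beta^*\|^2}{D}+B^2e^{-c\sqrt D}\Big\}.$$

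*The constants $C,c>0$ depend only on $L,m,\alpha,\kappa$.*

**Remark 1.** The estimator does not use $\beta^*$. Taking $\beta^*=\beta^0$ shows that it attains the rate $\Psi$ of the unknown true vector once $D$ exceeds a constant times $\log^2(e+B^2/\Psi)$.

**Remark 2.** For $\beta^*=0$ we have $v_j=\sigma^2/n_{j,p+1}$ and $n_0=n_*$. With $\beta^{\rm in}=0$, the same estimator therefore satisfies

$$\|\hat\beta-\beta^0\|^2\le C s\log(ep/s)\Big\{\frac{\sigma^2}{\min_jn_{j,p+1}}+\frac{B^2}{n_*}\Big\}$$

with probability at least $1-\alpha$. This reaches the sample size condition discussed by Yu et al. (2020). Our estimator differs from theirs, and (A1) controls all directions, whereas their moment conditions are coordinatewise.

### 3.2. Lower Bound and the Local Minimax Rate

Let $v_j^\circ=0$ if $\beta_j^*\ne0$ and predictor $j$ forms a modality by itself. Otherwise let $v_j^\circ=v_j$.

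**Theorem 2.** *Suppose $\|\beta^*\|_0\le s$ and $D\ge1$. For every estimator $\hat\beta$ there is a centered Gaussian law with*

$$\|\Sigma-I_p\|\le0.1,\qquad \operatorname{var}(\varepsilon)=\sigma^2,\qquad\|\beta^0\|_0\le3s,\qquad\|\beta^0-\beta^*\|^2\le\Psi,$$

*under which $P\{\|\hat\beta-\beta^0\|^2\ge c\,\Psi_s(v^\circ)\}\ge1/4$. Here $c>0$ is universal.*

**Corollary 1.** *Let $L\ge2$, $m\le1/2$, $\|\beta^*\|_0\le s$ and $D\ge1$. Suppose that every modality on which $\beta^*$ is nonzero has at least two predictors. For $\Psi\le r^2\le D\Psi$, consider all laws satisfying (A1), (A2), $\|\beta^0\|_0\le3s$ and $\|\beta^0-\beta^*\|\le r$. The smallest excess prediction risk that can be guaranteed over this class with probability $0.9$ lies between $c\Psi$ and $C\Psi$, where $c,C>0$ depend only on $L$ and $m$.*

**Remark 3.** By Proposition 1, $D\ge1$ holds at every noise level if each cohort has at least $s\log(ep/s)$ subjects. If $\|\beta^*\|\le\sigma$, it holds once $n_*\ge24s\log(ep/s)$, even when all subjects have different patterns. The dense case $s=p$ is included, with rate $\sum_jv_j$.

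**Remark 4.** Proposition 1(b) explains why pairwise counts govern the known rates at bounded signal-to-noise ratios. If unlimited unlabeled complete cases are added, (3) tends to $(\sum_i\sigma_i^{-2})^{-1}$, with the sum over labeled subjects in $S_j$. Up to constants, this is the quantity found by Risebrow and Berrett (2026) for known covariance.

### 3.3. The Exact Constant

Consider a sequence of problems satisfying the following condition.

**(A3)** $p/s\to\infty$, $D\to\infty$ and $\|\beta^*\|_0=o(s)$. The maximum of the $v_j$ is attained on a modality whose size $p_1$ satisfies $\log(p_1/s)\sim\log(p/s)$.

Put

$$R=\frac{2\sigma^2s\log(p/s)}{n_{\rm eff}}.$$

Let $\mathcal G$ be the class of centered Gaussian laws with $\|\Sigma-I_p\|\le D^{-1/4}$, $\operatorname{var}(\varepsilon)\le\sigma^2$, $\|\beta^0\|_0\le s$ and $\|\beta^0-\beta^*\|^2\le D^{1/2}R$.

**Theorem 3.** *Under (A3), for each fixed $\delta\in(0,1)$,*

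$$\inf_{\hat\beta}\sup_{\mathcal G}P\{\|\hat\beta-\beta^0\|^2>(1+\delta)R\}\to0,\qquad \inf_{\hat\beta}\sup_{\mathcal G}P\{\|\hat\beta-\beta^0\|^2>(1-\delta)R\}\to1.$$

**Remark 5.** Since $\|\Sigma-I_p\|\to0$, the same limits hold for the excess prediction risk. The upper bound uses a polynomial-time estimator whose starting point and tuning depend on $\mathcal G$. The pattern, the number of modalities and $\|\beta^*\|/\sigma$ may all vary along the sequence.

## 4. Examples

**Example 1.** The simulation design of Yu et al. (2020) has four labeled cohorts of 100 subjects, with modalities $\{1,2,3\}$, $\{1,2\}$, $\{1,3\}$ and $\{1\}$. Suppose the coefficients of each modality have squared norm $b^2$. Modalities 2 and 3 have the largest $v_j$. For them, (3) is the minimum over $W$ of $\{\sigma^2(1-W)^2+(\sigma^2+2b^2)W^2\}/100$. Hence

$$n_{\rm eff}=100\Big(1+\frac{\sigma^2}{\sigma^2+2b^2}\Big).$$

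For their values $b^2=0.75$ and $\sigma=1$, this gives $n_{\rm eff}=140$, while $n_*=100$.

**Example 2.** Take four modalities of equal size, at least two. The coefficients of modalities 1 and 2 each have norm one, and the others are zero. Consider two studies with labeled cohorts of common size $n_1\ge s\log(ep/s)$.

- Study A has cohorts $\{1,2,3\}$, $\{1\}$, $\{2\}$, $\{3\}$, $\{1,2,4\}$, $\{3,4\}$.
- Study B has cohorts $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\emptyset$, $\{1,2,4\}$, $\{3,4\}$.

All counts $n_{jt}$ agree, and neither study has a complete case. In Study A, (3) gives $v_j\le\sigma^2/n_1$ for all $j$. In Study B, it gives $v_j\ge1/(3n_1)$ on modality 3. By Corollary 1, the ratio of the local minimax risks is at least of order $\sigma^{-2}$. Thus no function of the pairwise counts and the number of complete cases gives the rate, even if it may also depend on $\beta^*$ and $\sigma$.

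## 5. Conclusion

Under the conditions of Corollary 1, the variances in (2) determine the value of a block-missing sample for sparse linear prediction. Under those of Theorem 3, the sample is asymptotically worth $n_{\rm eff}$ complete subjects.

The characterization is local in the coefficients and worst-case in the covariance, so a particular correlated design may allow a faster rate. Our bounds need not match when $D<1$, or when the largest $v_j$ belong to active predictors that form modalities by themselves. Adaptation to unknown $s$ and $\sigma$ is not treated.

## Appendix

### A.1. Proof of Proposition 1 and Two Lemmas

Write any $\mu\in\mathbb R^{p+1}$ as $(d^T,\nu+\beta^Td)^T$, so that $\nu=\theta^T\mu$. Under $G$, the observed predictors are uncorrelated with $y-\sum_{t\in O_i}\beta_tx_t$, which has variance $\sigma_i^2$. Therefore

$$\mu^T\Omega_i\mu=\sum_{t\in O_i}d_t^2+\frac{1\{i\text{ labeled}\}}{\sigma_i^2}\Big(\nu+\sum_{t\notin O_i}\beta_td_t\Big)^2. \tag{5}$$

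**Proof of Proposition 1.** (a) The $q_{ij}$ satisfy (1). Their cost is $v_j$ because $\Omega_iG\Omega_i=\Omega_i$. For any split (1), the Cauchy–Schwarz inequality gives

$$v_j=\sum_iq_i^T\mathcal I_j^{-1}\theta\le\Big(\sum_iq_i^TGq_i\Big)^{1/2}v_j^{1/2}.$$

This proves minimality.

Let $w_i$ be the last entry of $q_i$, and write its observed predictor entries as $c_{it}-w_i\beta_t$. Then $q_i^TGq_i=\sum_tc_{it}^2+w_i^2\sigma_i^2$. Constraint (1) becomes $\sum_iw_i=1$ and $\sum_ic_{it}=-\beta_t\omega_t$, where $\omega_t=\sum_{i:t\notin O_i}w_i$. For each $t$, the optimal $c_{it}$ are equal across the $n_{jt}$ available subjects. This gives (3).

(b) If $\|\beta\|\le\sigma$, then $G(0,\sigma)/3\preceq G(\beta,\sigma)\preceq3G(0,\sigma)$. The same comparison holds for $\Omega_i$ and $\mathcal I_j^{-1}$. The claim follows because $G(0,\sigma)$ is diagonal.

(c) Uniform weights on one cohort give the first inequality. For the second, take optimal weights, and call a cohort heavy if its total weight is at least $1/(2N)$. Heavy cohorts exist. By Cauchy–Schwarz, each subject $i'$ in one satisfies $\sigma_{i'}^2/n(i')\le4N^2v_j$. Among these subjects choose $i$ with the smallest $\sigma_i$.

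The predictors $t\notin O_i$ with $|\omega_t|\ge1/2$ contribute at most $4v_j$ to $\sum_{t\notin O_i}\beta_t^2/n_{jt}$. Every other $t\notin O_i$ is observed in a heavy cohort, so $n_{jt}\ge\sigma_i^2/(4N^2v_j)$. These predictors contribute at most $4N^2v_j$. The total is at most $(8N^2+4)v_j$.

(d) Subjects in one cohort share $\Omega_i$, which gives the cohort bound. Next, $0<(\mathcal I_j)_{tt}\le n_{jt}(\mathcal I_j)_{tt}/n_0$ for every $t\le p+1$, so $n_0\le n_*$.

By (5), $\mu^T\Omega_i\mu\le2\|d\|^2+2\nu^2/\sigma^2$ and $n_*\|d\|^2\le\mu^T\mathcal I_j\mu$. Also $\nu^2\le v_j\,\mu^T\mathcal I_j\mu$ by Cauchy–Schwarz. Hence $1/n_0\le2/n_*+2/n_{\rm eff}$. ∎

**Lemma 1.** *Write $\mu_j=\mathcal I_j^{-1}\theta/v_j=(d_j^T,1+\beta^Td_j)^T$.*

(a) *We have $\sum_{i\in S_j}\mu_j^T\Omega_i\mu_j=1/v_j$. Each term of this sum, and also $\|d_j\|^2$, is at most $1/(n_0v_j)$.*

(b) *On each modality, $d_j$ is a scalar multiple of $\beta$.*

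(c) *For each labeled $i\in S_j$, $v_j\le4\sigma_i^2/n_0$.*

**Proof.** Part (a) follows from the definitions, (5) and $n_0\le n_*$.

The vector $\mu_j$ is the unique minimizer of $\mu^T\mathcal I_j\mu$ subject to $\nu=1$. Projecting $d$ onto $\beta$ within each modality leaves the second term of (5) unchanged and does not increase the first. This proves (b).

Finally, (a) and (5) give

$$1\le\Big|1+\sum_{t\notin O_i}\beta_td_{jt}\Big|+\sigma_i\|d_j\|\le\frac{2\sigma_i}{\sqrt{n_0v_j}},$$

which is (c). ∎

A superscript $F$ indicates that only the subjects in $F$ are used.

**Lemma 2.** *Suppose that $\mathcal I_j^F\succeq\pi\mathcal I_j$ for all $j$, at $(\beta,\sigma)$. Then $n_*^F\ge\pi n_0$. If $\|\beta'-\beta\|\le r$ and $|\sigma'-\sigma|\le r$, then*

$$\sqrt{v_j^F(\beta',\sigma')}\le\pi^{-1/2}\big(\sqrt{v_j}+5r/\sqrt{n_0}\big).$$

**Proof.** The hypothesis gives $v_j^F\le v_j/\pi$ and $n_*^F\ge n_0^F\ge\pi n_0$. It therefore suffices to treat the full sample with $\pi=1$.

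Let $w$ be optimal in (3) at $(\beta,\sigma)$. Lemma 1(c) gives $\|w\|^2\le4/n_0$. Since $\omega_t=1-\sum_{i\in S_t}w_i$,

$$|\omega_t|/\sqrt{n_{jt}}\le n_{jt}^{-1/2}+\|w\|\le3/\sqrt{n_0}.$$

For fixed $w$, the square root of the objective in (3) is a seminorm in $(\beta,\sigma)$. At $(\beta'-\beta,\sigma'-\sigma)$ the objective is at most $2r^2\|w\|^2+9r^2/n_0\le17r^2/n_0$. The triangle inequality finishes the proof. ∎

We also use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Let $Y_i$ be independent positive semidefinite $k\times k$ matrices with $\|Y_i\|\le b$ and $\sum_iEY_i=\pi I$. For $0<\chi<1$,

$$P\Big\{\lambda_{\min}\Big(\sum_iY_i\Big)\le(1-\chi)\pi\Big\}\le k e^{-\chi^2\pi/(2b)}.$$

Let $F$ consist of the subjects arriving in a fixed interval of length $\pi$. Taking $Y_i=1\{i\in F\}\,\mathcal I_j^{-1/2}\Omega_i\mathcal I_j^{-1/2}$ for $i\in S_j$ gives

$$P\{\mathcal I_j^F\succeq(1-\chi)\pi\mathcal I_j\text{ for all }j\}\ge1-p(p+1)e^{-\chi^2\pi n_0/2}. \tag{6}$$

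### A.2. Proof of Theorem 1

**Step 1: the gradient error.** Condition on all arrival times and on the data used in earlier rounds. Then $\beta$, $\rho$, $\pi$ and $F$ are determined, and the subjects in $F$ are still iid with the original law. Suppose $\|\beta-\beta^0\|\le\rho$.

For $q=(b^T,w)^T$,

$$q^Tz=(b+w\beta)^Tx+w\varepsilon+w(\beta^0-\beta)^Tx. \tag{7}$$

By (A1) and (A2), the squared $L_4$ norm of (7) is at most $2L^2q^TG(\beta,\sigma+\rho)q$. Put $\xi_{ij}=x_{ij}\hat q_{ij}^Tz_i$ and $V_j=2L^4\hat v_j$. Proposition 1(a) and Cauchy–Schwarz give

$$\sum_iE\xi_{ij}=g_j,\qquad\sum_iE\xi_{ij}^2\le V_j,\qquad\text{where }g=\Sigma(\beta^0-\beta).$$

Since $e^{\pm\psi(u)}\le1\pm u+u^2/2$ and $\lambda_j^2V_j/2=\ell_j$, we have $Ee^{\pm\lambda_j(\hat g_j-g_j)}\le e^{\ell_j}$. For $h\ge0$ it follows that

$$P\{|\hat g_j-g_j|>\sqrt{2V_j\ell_j}+h/\lambda_j\}\le2e^{-\ell_j-h}.$$

Integration gives $E(|\hat g_j-g_j|-\sqrt{2V_j\ell_j})_+^2\le2V_je^{-\ell_j}$.

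By the definition of $\ell_j$, the sum of any $2s'$ of the numbers $V_j\ell_j$ is at most $C(L,m)\Psi_s(V)$. Also,

$$\sum_jV_je^{-\ell_j}\le\sum_{k\le s}V_{(k)}+V_{(s)}\sum_{k>s}s^2/k^2\le2\Psi_s(V).$$

Hence $Z=\max_{|A|\le2s'}\|(\hat g-g)_A\|$ satisfies $EZ^2\le C_1\Psi_s(\hat v)$, where $C_1=C_1(L,m)$. Choose $\gamma=\alpha\eta^2L^4/(2C_1)$. By (4) and Markov's inequality, $Z\le\eta L^2\rho$ except with conditional probability at most $\alpha\pi/2$.

**Step 2: contraction.** Let $b=\beta+L^{-2}\hat g$. Let $A$ be the retained set, $J=\operatorname{supp}(\beta^0)$, and $\beta^+$ the new iterate.

If $J\setminus A$ is nonempty, then $|A\setminus J|\ge s'-s$, and each entry of $b$ on $A\setminus J$ is at least as large in magnitude as each entry on $J\setminus A$. Thus $\|b_{J\setminus A}\|\le\eta\|b_{A\setminus J}\|$ in all cases. Since $\|I-L^{-2}\Sigma\|\le1-4\eta$,

$$\|\beta^+-\beta^0\|\le(1+\eta)\|(b-\beta^0)_{A\cup J}\|\le(1+\eta)\{(1-4\eta)\rho+L^{-2}Z\}.$$

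This is at most $(1-\eta)\rho$ when $Z\le\eta L^2\rho$.

The lengths $\pi$ sum to at most one. Summing over the first round at which the bound on $Z$ fails, we find that $\|\beta-\beta^0\|\le\rho$ holds throughout with probability at least $1-\alpha/2$.

**Step 3: the final value of $\rho$.** Since $\hat\rho\le B$, we may assume that $D$ exceeds a large constant depending on $\alpha$.

Divide $(0,1]$ into $M=\lceil\sqrt D\rceil$ equal cells, and apply (6) at $(\beta^*,\sigma)$ with $\chi=1/2$ to each cell. Because $n_0\ge D\log(ep)$, the total failure probability is at most

$$Mp(p+1)\exp\{-\sqrt D\log(ep)/16\}\le\alpha/2.$$

An interval of length $\pi\ge4/M$ contains at least $\pi M/2$ cells. Outside the failure event, every such interval therefore has $\mathcal I_j^F\succeq(\pi/4)\mathcal I_j$ for all $j$.

Work on this event and that of Step 2. Put $r=\|\beta^0-\beta^*\|$ and $\bar\Psi=\Psi+r^2/D$. Lemma 2, applied with radius $\rho+r$, gives for every such interval

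$$\Psi_s(\hat v)\le300\,\pi^{-1}(\bar\Psi+\rho^2/D).$$

In round $k\ge0$ we have $\rho=\rho_k=B(1-\eta)^k$. So (4) holds for the length

$$\pi_k^*=C_2\big(\sqrt{\bar\Psi}/\rho_k+D^{-1/2}\big),\qquad C_2=\max\{4,\sqrt{300/\gamma}\},$$

whenever that much time remains. If the procedure stops in round $T$, then

$$\kappa<\sum_{k=0}^T\pi_k^*\le C_2\Big\{\frac{\sqrt{\bar\Psi}}{\eta\hat\rho}+\frac{T+1}{\sqrt D}\Big\}.$$

Thus either $\hat\rho\le2C_2\sqrt{\bar\Psi}/(\eta\kappa)$, or $T+1\ge\kappa\sqrt D/(2C_2)$. In the second case, $\hat\rho^2\le CB^2e^{-c\sqrt D}$. ∎

### A.3. A Least Favorable Family

Let $f_1,\dots,f_{p'}$ be orthonormal vectors, each supported in one modality and orthogonal to $\beta^*$. Let $\tilde v_l,\tilde\mu_l,\tilde d_l$ be the values of $v_j,\mu_j,d_j$ on the modality of $f_l$. By Lemma 1(b), every $\tilde d_l$ is supported in $\operatorname{supp}(\beta^*)$ and is orthogonal to every $f_{l'}$.

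Consider $a\in\mathbb R^{p'}$ such that

$$\sum_la_l^2/\tilde v_l\le\zeta n_0,\qquad\zeta\le1/4. \tag{8}$$

Define

$$f_a=\sum_la_lf_l,\qquad\Sigma_a=I+\sum_la_l(f_l\tilde d_l^T+\tilde d_lf_l^T).$$

Orthogonality and Lemma 1(a) give $\|\Sigma_a-I\|^2\le\sum_la_l^2\|\tilde d_l\|^2\le\zeta$.

Let $y=x^T\beta^*+\varepsilon_0$, where $(x,\varepsilon_0)$ is centered Gaussian with

$$\operatorname{cov}(x)=\Sigma_a,\qquad\operatorname{cov}(x,\varepsilon_0)=f_a,\qquad\operatorname{var}(\varepsilon_0)=\tau^2.$$

In each family of hypotheses below, $f_a^T\Sigma_a^{-1}f_a$ is constant, and we take $\tau^2=\sigma^2+f_a^T\Sigma_a^{-1}f_a$. The law is then well defined, its residual variance is $\sigma^2$, and its coefficient vector is $\beta_a=\beta^*+\Sigma_a^{-1}f_a$.

The support of $\beta_a$ lies in the union of the supports of $\beta^*$ and of those $f_l$ with $a_l\ne0$. Moreover,

$$\|\beta_a-\beta^*-f_a\|\le2\sqrt\zeta\,\|a\|. \tag{9}$$

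For any estimator, $\hat a_l=f_l^T\hat\beta$ therefore satisfies

$$\|\hat\beta-\beta_a\|\ge\|\hat a-a\|-2\sqrt\zeta\,\|a\|. \tag{10}$$

**Lemma 3.** *Fix $\tau\ge\sigma$. For each $a$ satisfying (8), these covariances define a nonsingular Gaussian law $Q_a$ for the observed data, and*

$$\mathrm{KL}(Q_a\|Q_0)\le\frac1{2(1-\zeta)}\sum_l\frac{a_l^2}{\tilde v_l}.$$

*Let $a'$ be $a$ with entry $l$ set to zero. Under $Q_a$, the variable $\log(dQ_a/dQ_{a'})$ has mean at most $a_l^2/\{2(1-\zeta)\tilde v_l\}$ and variance at most $a_l^2/\{(1-\zeta)\tilde v_l\}$.*

**Proof.** Rotate within modalities so that the variables $\xi_l=f_l^Tx$ are coordinates, and let $z'$ collect the other coordinates of $z$. Then $\operatorname{cov}(\xi)=I$ and $\operatorname{cov}(z',\xi_l)=a_l\tilde\mu_l$. The covariance of $z'$ is the corresponding block of $G(\beta^*,\tau)\succeq G(\beta^*,\sigma)$, and it does not depend on $a$.

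For subject $i$, whiten the observed part of $z'$, and let $A_i$ be its cross-covariance with the observed part of $\xi$. The columns satisfy $\|A_{il}\|^2\le a_l^2\tilde\mu_l^T\Omega_i\tilde\mu_l$. By Lemma 1(a),

$$\|A_i\|_F^2\le\zeta,\qquad\sum_{i:\,\xi_l\text{ observed}}\|A_{il}\|^2\le a_l^2/\tilde v_l.$$

So each observed covariance is positive definite. Subject $i$ contributes

$$-\tfrac12\log\det(I-A_iA_i^T)\le\|A_i\|_F^2/\{2(1-\zeta)\}$$

to the divergence. This proves the first bound.

Passing from $a$ to $a'$ makes $\xi_l$ independent of the other variables and preserves both marginal laws. Let $A_i'$ be $A_i$ without column $l$. The squared multiple correlation of $\xi_l$ with the other observed variables is $\varrho_i^2=A_{il}^T(I-A_i'A_i'^T)^{-1}A_{il}$. Hence

$$\frac{\varrho_i^2}{1-\varrho_i^2}\le\frac{\|A_{il}\|^2}{1-\zeta}.$$

The log likelihood ratio for subject $i$ is distributed as $-\frac12\log(1-\varrho_i^2)+\frac{\varrho_i}2(N_1^2-N_2^2)$, with $N_1,N_2$ independent standard normal. Its mean is at most $\varrho_i^2/\{2(1-\varrho_i^2)\}$, and its variance is $\varrho_i^2$. Sum over $i$. ∎

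### A.4. Proofs of Theorem 2 and Corollary 1

**Choice of directions.** In a modality of size $k\ge2$, form $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of predictors. On each pair choose a unit vector orthogonal to $\beta^*$. For a one-predictor modality with $\beta_j^*=0$, take its coordinate vector. If there are no such directions, then $v^\circ=0$ and the claim is trivial.

Order the directions so that $\tilde v_1\ge\dots\ge\tilde v_{p'}$, and put $\tilde v_l=0$ for $l>p'$. Then $\tilde v_l\le v_{(l)}$ and $v^\circ_{(k)}\le\tilde v_{\lceil k/3\rceil}$. In the definition of $\Psi_s$, separate the indices $k<768s$ from the rest, and take $M=\lfloor k/(3s)\rfloor$ for the rest. This gives, with a universal $C$,

$$\Psi_s(v^\circ)\le C\Big\{\sum_{l\le s}\tilde v_l+\max_{M\ge256}s\,\tilde v_{sM}\log M\Big\}.$$

It suffices to prove a lower bound for each of the two terms.

**The first term.** Take $a_l=\pm0.1\sqrt{\tilde v_l}$ for $l\le\min(s,p')$, with independent uniform signs, and $a_l=0$ otherwise. Since $D\ge1$, (8) holds with $\zeta=0.01$. A sign change is a reflection of $x$, so $f_a^T\Sigma_a^{-1}f_a$ is constant.

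By Lemma 3 and Pinsker's inequality, two laws differing in one sign are each within total variation $0.1$ of the same $Q_{a'}$. Thus $P(\hat a_la_l\le0)\ge0.4$ for each of these $l$.

The variable $\sum_la_l^21\{\hat a_la_l\le0\}/\|a\|^2$ lies in $[0,1]$ and has mean at least $0.4$. It is therefore at least $0.2$ with probability at least $1/4$. On that event, (10) gives

$$\|\hat\beta-\beta_a\|^2\ge\|a\|^2/25=\sum_{l\le s}\tilde v_l/2500.$$

**The second term.** Fix $M\ge256$ with $sM\le p'$, and divide the first $sM$ directions into $s$ groups of size $M$. A Hamming ball of radius $s/2$ in $\{1,\dots,M\}^s$ has at most $2^sM^{s/2}$ points. A greedy choice thus gives at least $M^{s/4}$ words at mutual distance at least $s/2$.

Put $\phi=0.1(\tilde v_{sM}\log M)^{1/2}$. For each word, let $a^0$ equal $\phi$ at the $s$ selected directions and zero elsewhere. Then $\sum_l(a_l^0)^2/\tilde v_l\le0.01s\log M$, so (8) holds with $\zeta=0.01$.

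By continuity, there is $\chi\in(0,1]$ for which $a=\chi a^0$ satisfies $f_a^T\Sigma_a^{-1}f_a=s\phi^2/2$. Necessarily $\chi^2\ge0.45$. By (9), the resulting vectors $\beta_a$ are separated by at least

$$(\sqrt{0.45}-0.4)\sqrt s\,\phi\ge\sqrt s\,\phi/4.$$

Lemma 3 gives $\mathrm{KL}(Q_a\|Q_0)\le0.01s\log M$. By Fano's inequality, any rule misidentifies the word with average probability at least $1-0.04-\log2/\log4>1/4$. Hence, under some $a$, we have $\|\hat\beta-\beta_a\|^2\ge s\phi^2/64$ with probability at least $1/4$.

In both families, $\|\Sigma_a-I\|\le0.1$, $\|\beta_a\|_0\le3s$ and $\|\beta_a-\beta^*\|^2\le1.44\|a\|^2\le\Psi$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Here $v^\circ=v$, and the laws of Theorem 2 belong to the class. This gives the lower bound.

For the upper bound, apply Theorem 1 with sparsity $\min(3s,p)$, $\beta^{\rm in}=\beta^*$, $B=r$ and $\alpha=0.1$. The change of sparsity increases $\Psi$ and $1/D$ by at most a factor 3. Finally, $r^2e^{-c\sqrt D}\le Cr^2/D\le C\Psi$. ∎

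### A.5. Proof of Theorem 3

Put $\bar v=\max_jv_j$ and $\ell=\log(p/s)$, so that $R=2\bar vs\ell$. All asymptotic terms below are uniform over the laws considered.

**Upper bound.** Fix small $\kappa,\alpha>0$. Run the procedure with $L=2$, $m=1/2$, $\beta^{\rm in}=\beta^*$ and $B=D^{1/4}\sqrt R$. Eventually $\Psi\le R$. By Theorem 1, with probability at least $1-\alpha$ the output $\tilde\beta$ is $s'$-sparse and satisfies $\|\tilde\beta-\beta^0\|\le C\sqrt R$.

Let $F=\{i:U_i>\kappa\}$. By (6), $\mathcal I_j^F\succeq(1-2\kappa)\mathcal I_j$ for all $j$ with probability tending to one. Condition on the arrival times and the pilot data, and work on these two events.

Compute $\hat v_j$ and $\hat q_{ij}$ from $F$ and $G(\tilde\beta,\sigma+B)$. Since $B^2/n_0=o(\bar v)$, Lemma 2 gives

$$\hat v_j\le(1+o(1))\,\bar v/(1-2\kappa).$$

Let $h_{ij}^2=\hat q_{ij}^TG(\tilde\beta,\sigma+B)\hat q_{ij}$, so that $\sum_ih_{ij}^2=\hat v_j$. Let $\hat n_0$ be the value of $n_0$ for $F$ and this working covariance. Its definition gives $h_{ij}^2\le\hat v_j/\hat n_0$. Proposition 1(d) gives

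$$\hat n_0\ge\tfrac14\min\{n_*^F,\;B^2/\max_j\hat v_j\}\ge cD^{1/2}s\ell.$$

Thus $h=\max_{i,j}h_{ij}$ satisfies $h^2\ell=o(\bar v)$.

Define $Y_j=\tilde\beta_j+\sum_{i\in F\cap S_j}x_{ij}\hat q_{ij}^Tz_i$. Then

$$Y=\beta^0+W+(I-\Sigma)(\tilde\beta-\beta^0),$$

where $EW=0$ and the last term has norm $o(\sqrt R)$.

Apply (7) with $\beta=\tilde\beta$ and $q=\hat q_{ij}$. Its last term has standard deviation $o(h_{ij})$, because $|w|\le h_{ij}/B$. Hence $\operatorname{var}(\hat q_{ij}^Tz)\le(1+o(1))h_{ij}^2$.

If $\tilde\beta_j=0$, then coordinate $j$ decouples in the working covariance, and the $j$th entry of $\hat q_{ij}$ is zero. In that case $\operatorname{cov}(x_j,\hat q_{ij}^Tz)=o(h_{ij})$. Put $v'=\bar v/(1-3\kappa)$. The Gaussian fourth moment formula shows that eventually $\operatorname{var}(W_j)\le2v'$ for all $j$, and $\operatorname{var}(W_j)\le v'$ when $\tilde\beta_j=0$.

Each $W_j$ has the form $\sum_kc_k(N_k^2-1)$, with independent standard normal $N_k$ and $|c_k|\le2h$. The Gaussian chaos inequality (Boucheron, Lugosi and Massart 2013, Example 2.12) gives, for $u>0$,

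$$P\{|W_j|>\sqrt{2u\operatorname{var}(W_j)}+4hu\}\le2e^{-u}.$$

Set $\lambda=\sqrt{2v'\ell}+4h\ell=(1+o(1))\sqrt{2v'\ell}$. Integrating the tail shows that $E(|W_j|-\lambda)_+^2\le Cv's/p$ when $\tilde\beta_j=0$.

Let $\hat\beta$ be $Y$ soft-thresholded at $\lambda$. Put $A=\operatorname{supp}(\beta^0)\cup\operatorname{supp}(\tilde\beta)$, so that $|A|=O(s)$. Soft thresholding is 1-Lipschitz, and therefore

$$\|\hat\beta-\beta^0\|\le\sqrt s\,\lambda+\|W_A\|+\Big\{\sum_{j\notin A}(|W_j|-\lambda)_+^2\Big\}^{1/2}+o(\sqrt R).$$

The two middle terms are $O_p(\sqrt{s\bar v})=o_p(\sqrt R)$. Thus the squared error is at most $(1+o_p(1))R/(1-3\kappa)$ outside an event of probability $\alpha+o(1)$. Choose $\kappa$ with $(1-3\kappa)^{-1}<1+\delta$. Since $\alpha$ is arbitrary, the first limit follows.

**Lower bound.** We use a prior with one spike per group, as in Su and Candès (2016). Put $s_1=s-\|\beta^*\|_0$. In the modality specified by (A3), take the coordinate vectors outside $\operatorname{supp}(\beta^*)$ as the $f_l$. Form $s_1$ groups of size $M=\lfloor(p_1-\|\beta^*\|_0)/s_1\rfloor$. Then $s_1\sim s$ and $\log M\sim\ell$.

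Fix $\chi\in(0,1)$ and put $\phi^2=2(1-\chi)\bar v\log M$. Independently in each group, choose one position uniformly and set $a_l=\phi$ there, with zeros elsewhere.

Condition (8) holds with $\zeta=O(1/D)$. All $\tilde d_l$ are equal, so $f_a^T\Sigma_a^{-1}f_a$ is constant by symmetry. The resulting laws eventually belong to $\mathcal G$.

Fix a group and condition on the spikes in the other groups. Let $Q^l$ be the law with this group's spike at $l$, and let $Q'$ be the law with that spike removed. By Lemma 3 and Chebyshev's inequality,

$$Q^l\{dQ^l/dQ'>M^{1-\chi/2}\}=o(1).$$

Hence any data-dependent list $\mathcal L$ of at most $k_0=\lceil16/\chi^2\rceil$ positions satisfies

$$\frac1M\sum_lQ^l(l\in\mathcal L)\le o(1)+M^{-\chi/2}\sum_lQ'(l\in\mathcal L)\le o(1)+k_0M^{-\chi/2}=o(1).$$

Suppose the squared error of $\hat a$ on this group is at most $(1-\chi)\phi^2$. Then $\hat a$ is at least $\chi\phi/2$ at the spike and has norm at most $2\phi$ on the group. So the spike is among its $k_0$ largest entries, an event of probability $o(1)$.

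By Markov's inequality, only an $o_p(1)$ fraction of the groups have such a small error. Now (10) gives

$$\|\hat\beta-\beta_a\|^2\ge(1-\chi-o_p(1))\,s_1\phi^2=\{(1-\chi)^2-o_p(1)\}R,$$

uniformly over estimators. Choosing $\chi$ with $(1-\chi)^2>1-\delta$ proves the second limit. ∎

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Catoni, O. (2012), "Challenging the Empirical Mean and Empirical Variance: A Deviation Study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Jain, P., Tewari, A., and Kar, P. (2014), "On Iterative Hard Thresholding Methods for High-dimensional M-Estimation," *Advances in Neural Information Processing Systems*, 27.

Little, R. J. A., and Rubin, D. B. (2019), *Statistical Analysis With Missing Data* (3rd ed.), Wiley.

Liu, L., Li, T., and Caramanis, C. (2019), "High Dimensional Robust M-Estimation: Arbitrary Corruption and Heavy Tails," arXiv:1901.08237.

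Loh, P.-L., and Wainwright, M. J. (2012), "High-dimensional Regression With Noisy and Missing Data: Provable Guarantees With Nonconvexity," *The Annals of Statistics*, 40, 1637–1664.

Risebrow, B. M., and Berrett, T. B. (2026), "Semi-supervised Linear Regression With Missing Covariates," arXiv:2602.13729.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89, 846–866.

Schaden, D., and Ullmann, E. (2020), "On Multilevel Best Linear Unbiased Estimators," *SIAM/ASA Journal on Uncertainty Quantification*, 8, 601–635.

Su, W., and Candès, E. (2016), "SLOPE Is Adaptive to Unknown Sparsity and Asymptotically Minimax," *The Annals of Statistics*, 44, 1038–1068.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

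Wang, Y., Wang, J., Balakrishnan, S., and Singh, A. (2019), "Rate Optimal Estimation and Confidence Intervals for High-dimensional Regression With Missing Covariates," *Journal of Multivariate Analysis*, 174, 104526.

Yu, G., Li, Q., Shen, D., and Liu, Y. (2020), "Optimal Sparse Linear Prediction for Block-missing Multi-modality Data Without Imputation," *Journal of the American Statistical Association*, 115, 1406–1419.
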